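# Unsupervised Speech Recognition with Learned Boundaries: A Sharp Threshold for Forgery

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent systems for unsupervised speech recognition (UASR) train the boundary detector on the same distribution-matching signal as the recognizer, and restrain it with a penalty on the number of segments. Existing guarantees treat the boundaries as given or as randomly perturbed. In this paper, we ask whether a trained detector can *forge* text: select noisy frames so that a wrong transcript has the right length and the right distribution. For random bigram languages with $I$ nats of mutual information between adjacent syllables, $R$ frames per syllable and frame noise rate $\eta$, the soft-pooler of SylCipher undergoes a sharp transition at $I=1+\ln(\eta R)$ as $I$ grows. Above this value, every distribution-matching recognizer has vanishing error. Below it, every mapping from speech units to syllables matches the text distribution in total variation. The failure depends on the width of the pooler. Any fixed width in $(1/2,1]$, in place of the value $1/2$ used in practice, lowers the threshold to $I\approx\frac12\ln R$, and this too is tight.

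## 1 Introduction

A UASR system learns to transcribe by making its outputs look like unpaired text (Baevski et al., 2021). It must also decide where one unit of speech ends and the next begins, and several recent systems learn this from the text signal as well (Tseng et al., 2024; Ni et al., 2025). SylCipher (Wang et al., 2026) does so for syllables. A differentiable *soft-pooler* turns boundary probabilities into pooling weights, and a *syllable-count constraint* penalizes too many or too few segments.

The theory of UASR does not cover this step. The guarantee for SylCipher assumes true boundaries, and its robustness analysis lets segments be deleted or replicated independently of their content. A trained detector does not err blindly. It sees every frame and is rewarded when the output resembles the language. Since some frames are mislabeled, it may be able to assemble fluent text out of the mistakes.

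This raises a basic question: *if the syllable count is exact and the output has the distribution of the text, must the transcript be right?* We answer it for one-hot frames with symmetric noise, the setting used to analyze SylCipher. Our contributions are as follows.

1. We prove a **sharp phase transition** for the SylCipher pooler. When a fraction $q\to0$ of bigrams is legal, recognition is identifiable if $e\eta qR<1$, and every mapping is a solution if $e\eta qR>1$.
2. We give an **optimal forger**. On pure noise it samples from the language, up to vanishing error, whenever the frames contain any legal sentence at all. For small $q$ it needs a factor $e$ fewer frames than rejection sampling.
3. We prove a **finite-size soundness bound** that holds for every transcript and uses only bigram statistics of the output.
4. We show that **a slightly wider pooler squares the tolerance**, from about $1/q$ to about $1/q^2$ frames per syllable.

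**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes how to forge, Section 5 states the results, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023) prove identifiability from positional unigrams when boundaries are known. Mariooryad et al. (2022) identify substitution ciphers from bigrams. Yang et al. (2026) bound the classification error by the sequence-level loss, assuming that speech and text are aligned position by position. Wang et al. (2026) add segmentation noise that is independent of the content. To our knowledge, no earlier guarantee ranges over detectors optimized against the text.

**Learned segmentation.** Yeh et al. (2019) refine boundaries during training, and Bhati et al. (2022) and Wang et al. (2024) use differentiable pooling. The closest observation to ours is empirical. Tseng et al. (2024) report that a segmenter rewarded only for low perplexity can lower it without a matching gain in accuracy, and they add edit-distance and length rewards.

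**Sampling by selection.** Picking a sample of one law from a stream of another goes back to von Neumann (1951); see Liu and Verdú (2018) and Block and Polyanskiy (2023) for its cost. Our forger uses longest paths in the random acyclic graph of Barak and Erdős (1984). Newman (1992) found their length, including the constant $e$. The depth-ordered scan of Section 4.3 underlies the infinite-bin coupling of Foss and Konstantopoulos (2003); see also Mallein and Ramassamy (2021). What we add is that the labels along the path found by this scan have the law of the language.

## 3 Unsupervised speech recognition with learned boundaries

**Speech.** A transcript $Y\in[K]^L$ has law $p$. Each syllable occupies a *block* of $R$ frames, so there are $T=RL$ frames. Independently of everything else, frame $t$ is *noisy* with probability $\eta$, and its label $X_t$ is then uniform on $[K]$. Otherwise it is *clean* and $X_t=Y_{\lceil t/R\rceil}$. The speech units are named so that the true mapping is the identity. A padding frame $T+1$ ends the utterance.

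**Recognizer.** A recognizer consists of a *key* $\pi$, which is a permutation of $[K]$, and a *detector* $X\mapsto b\in[0,1]^{T+1}$. Following Wang et al. (2026), the pooler of width $\epsilon\in(0,1]$ gives frame $t$ the following weight in slot $i$:
$$a_{it}=\max\{\epsilon-|i-s_t|,\,0\},\qquad s_t=\sum_{\tau\le t}b_\tau .$$
SylCipher uses $\epsilon=1/2$. Averaging one-hot frames and quantizing to the nearest one-hot vector returns the label of largest total weight. Ties are broken by a fixed order on $[K]$. The output $Z_i$ is $\pi$ applied to the winning label of slot $i$, for $1\le i\le L$.

We require $b$ to be *admissible*: each of these slots has positive weight, and $s_{T+1}=L+1$. Thus the count constraint holds exactly, with one extra segment for the padding. A binary $b$ gives ordinary hard segmentation for every $\epsilon$.

**Language.** Let $G$ be a directed graph on $[K]$ without loops. We write $a\to a'$ for its edges, which are the *legal* bigrams. Let $u(z)$ count the illegal bigrams in $z$, and call $z$ legal if $u(z)=0$. Let $N_2(a,a')$ be the number of $x$ with $a\to x\to a'$.

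In the *random language* of density $q\le1/2$, each ordered pair of distinct syllables is legal independently with probability $q$. The transcript is the simple random walk on $G$ from a uniform start. We assume $K\ge(T/q)^9$ for this model. Adjacent syllables then have mutual information $I=\ln(1/q)+o(1)$. Statements about the random language hold with probability $1-o(1)$ over $G$, simultaneously for all keys and detectors.

**Criteria.** The matching loss is the total variation distance $\mathrm{TV}(p_Z,p)$, where $p_Z$ is the law of the output. It dominates the total variation between positional unigram, skipgram or $n$-gram distributions. The error is $\mathbb E\,d(Z,Y)$, where
$$d(z,y)=1-\mathrm{LCS}(z,y)/L$$
and LCS is the length of a longest common subsequence. This is a metric, and the syllable error rate lies between $d$ and $2d$.

## 4 Forgery: Distribution matching via frame selection

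### 4.1 The pooler as a selector

When $\epsilon\le1/2$, a frame whose running count $s_t$ is a half-integer has zero weight in every slot. The detector can therefore discard frames at no cost.

**Lemma 4.1.** *For $\epsilon\le1/2$, the outputs attainable by admissible $b$ are exactly the length-$L$ subsequences of $\pi(X_1),\dots,\pi(X_T)$.*

*Proof.* The supports of the slots are disjoint intervals in increasing order, and each winning label occurs in its slot's support. So every output is a subsequence. Conversely, take $0=t_0<t_1<\dots<t_L<t_{L+1}=T+1$. Put $s_{t_i}=i$, and $s_t=i+\frac12$ for $t_i<t<t_{i+1}$. The increments lie in $[0,1]$, and slot $i$ is supported on $t_i$ alone. ∎

### 4.2 Greedy selection

Rejection sampling already forges any language, at any size, given enough noisy frames.

**Proposition 4.2.** *Let $\epsilon\le1/2$, and suppose that $p(y_i\mid y_1,\dots,y_{i-1})\le1/(qK)$ always holds. For every key there is a randomized detector with $\mathrm{TV}(p_Z,p)\le\Pr[\mathrm{Bin}(T,\eta q)<L]$.*

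*Proof.* Draw a set of frames from the conditional law of the noisy set given $X$. Jointly with $X$, it is distributed as the true noisy set, so its labels are independent and uniform. Scan it from left to right. Accept $x=\pi(X_t)$ with probability $qK\,p(x\mid\text{accepted prefix})$. Each of these frames is accepted with probability $q$, and an accepted label has the correct conditional law. If the scan were continued on fresh uniform labels, the first $L$ acceptances would have law exactly $p$. The continuation is needed only when fewer than $L$ frames are accepted. ∎

### 4.3 Deepest-first selection

A better detector keeps many partial sentences alive. Given a key $\pi$, it proceeds as follows.

1. Keep the frames whose label occurs only once in the utterance. Let $x_1,\dots,x_n$ be their labels after applying $\pi$.
2. For $v=1,\dots,n$, scan the vertices $w<v$ by decreasing depth, breaking ties by index, and *test* whether $x_w\to x_v$. At the first success, stop, make $w$ the parent of $v$, and set $\mathrm{depth}(v)=\mathrm{depth}(w)+1$. If all tests fail, set $\mathrm{depth}(v)=1$.
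3. Select the first vertex of depth $L$ and its ancestors, using Lemma 4.1. If there is none, select the first $L$ frames.

By induction, $\mathrm{depth}(v)$ is the length of the longest legal subsequence ending at $v$. One might expect this maximization to bias the output. It does not, asymptotically, because the scan never tests two non-adjacent syllables of the sentence it returns.

## 5 Results

### 5.1 Results: Phase transition

Consider the random language with $\eta\in(0,1)$ and $\epsilon$ fixed and $q\to0$. Let each of $L$ and $R$ be $\omega(\ln(1/q))$ and $q^{-O(1)}$. A *solution* is a sequence of recognizers with $\mathrm{TV}(p_Z,p)\to0$. We call the problem

- *sound* if every solution has error tending to $0$;
- *forgeable* if every sequence of keys, together with suitable deterministic polynomial-time detectors, is a solution.

**Theorem 5.1.** *The true key with the true boundaries is a solution. A key without fixed points has error tending to $1$ with any detector. Moreover:*

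*(a) For $\epsilon\le1/2$, the problem is sound if $\limsup e\eta qR<1$ and forgeable if $\liminf e\eta qR>1$.*

*(b) For $1/2<\epsilon\le1$, the problem is sound if $Rq^2\ln^2(1/q)\to0$. It is forgeable, even with binary boundaries, if $Rq^2/\ln(1/q)\to\infty$ and $L$ is odd.*

**The transition is all-or-nothing.** At the SylCipher width, the worst error among solutions jumps from $0$ to $1$ as $I$ falls below $1+\ln(\eta R)$. The speech remains perfectly recognizable on both sides. What is lost is the ability of the objective to single out the right recognizer.

**Width one half is a critical value.** When $\epsilon>1/2$, frames between the selected ones can no longer be discarded. They must be pooled somewhere, and there they vote for the true syllable. A forged syllable must then typically fit between two real ones, which has probability $q^2$. For example, if $R\approx q^{-3/2}$, the problem is forgeable at $\epsilon=0.5$ and sound at $\epsilon=0.51$. Hard segmentation also falls under part (b).

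### 5.2 Results: Optimal forgery

Let $\ell(n,q)$ be the number of vertices on a longest path in the Barak–Erdős graph. This graph has vertex set $[n]$ and contains each edge $(w,v)$ with $w<v$ independently with probability $q$.

**Theorem 5.2.** *Consider the random language with any $q\le1/2$, $\eta\in(0,1]$ and $\epsilon\le1/2$, as $T\to\infty$. For every key, deepest-first selection satisfies*
$$\mathrm{TV}(p_Z,p)\le\Pr[\ell(N,q)<L]+LR(1-\eta)\eta^{R-1}+o(1),\qquad N\sim\mathrm{Bin}(T,\eta).$$
*If $\eta=1$, the minimum of $\mathrm{TV}(p_Z,p)$ over all recognizers is $\Pr[\ell(T,q)<L]+o(1)$.*

**Matching the distribution is no harder than being grammatical.** For fixed $q$, Newman (1992) showed that $\ell(n,q)/n\to C(q)$ almost surely, where $C(q)\sim eq$ as $q\to0$. So for long sentences, pure noise can be turned into the language when $R>1/C(q)$. When $R<1/C(q)$, it is unlikely to contain even one legal sentence.

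### 5.3 Results: Soundness at finite size

The next bound needs neither a random language nor a large vocabulary.

**Theorem 5.3.** *Let $\epsilon\le1/2$, $q\le1/2$, and $e\eta qR\le c$ for some $c\in[1/2,1)$. Suppose $G$ has all in-degrees and out-degrees at most $qK$, and $N_2\le2q^2K$. Fix any transcript $Y$ and any key $\pi$. There is a random variable $V\ge0$ such that every admissible $b$ satisfies*
$$d(Z,\pi Y)\le V+C_c\ln(1/q)\,\frac{u(Z)}{L},\qquad \mathbb EV\le C_c\Big(q+\frac{\ln(1/q)}{L}\Big),$$
*where $C_c$ depends only on $c$.*

**Bigram matching keeps the detector honest.** The output is close to $\pi Y$, which is what the key would return on correctly recognized segments. Only the rate of illegal bigrams enters the bound. Since $Y$ need not be legal, the theorem also applies to languages of full support, with $G$ taken to be a set of likely bigrams.

## 6 Conclusion

A correct syllable count and a correct text distribution certify a transcript only when the language is redundant enough to offset the detector's choice of frames. We located this threshold sharply for the SylCipher pooler, and up to logarithmic factors in $R$ for wider poolers and hard boundaries. In this model, a pooler slightly wider than one half needs only half as much mutual information between adjacent syllables.

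## Limitations

Our results concern minimizers over unrestricted detectors. They do not show that gradient descent on a small convolutional detector finds a forgery. Indeed, Wang et al. (2026) report that joint training from a good initialization improves the boundaries. We ran no experiments. The model has one-hot frames, equal durations and independent noise. The sharp constant is proved for random languages with uniform transitions and a very large vocabulary; only Proposition 4.2 and Theorem 5.3 hold at all sizes. A logarithmic gap remains in Theorem 5.1(b).

## A Proof of Theorem 5.1

We use Theorems 5.2 and 5.3, which are proved independently in Appendices B and C, and two lemmas. Put
$$\delta=T^{-2},\qquad M=\Big\lceil\frac{2\ln T}{-\ln(1-q)}\Big\rceil,$$
so that $T^{-2}/2\le(1-q)^M\le T^{-2}$. The first lemma is proved in Appendix D.

**Lemma A.1.** *As $T\to\infty$, the random graph $G$ has the following properties with probability $1-o(1)$.*

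*(P1) All in-degrees and out-degrees lie in $(1\pm\delta)qK$, and all values of $N_2$ lie in $(1\pm\delta)q^2K$.*

*(P2) Let $A,B,U\subset[K]$ with $|A|,|B|\le M$ and $|U|\le T$. At least $(1-\delta)K(1-q)^{|A|+|B|}$ labels $x\notin U$ have no edge from $A$ and no edge to $B$. For each $a\notin A$, at least $(1-\delta)Kq(1-q)^{|A|+|B|}$ of these labels also satisfy $a\to x$.*

*(P3) A permutation that moves $m$ labels sends at least $mqK/13$ legal bigrams to illegal ones.*

Fix such a graph. Since $L\delta\to0$, (P1) gives
$$p(y)=(1+o(1))K^{-L}q^{-(L-1)}\tag{1}$$
uniformly over legal $y$. Likewise, at every position, each syllable has probability $(1+o(1))/K$ and each legal bigram has probability $(1+o(1))/(qK^2)$.

Let $E$ be the event that $Y_1,\dots,Y_L$ and the labels of the noisy frames are pairwise distinct. Every transition probability is at most $2/(qK)$, so $\Pr[E^c]=O(T^2/(qK))=o(1)$.

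**Lemma A.2.** *Suppose that all but $\nu$ slots are called clean, that $Z_i=\pi(Y_{j_i})$ for each clean slot $i$, and that $j_i$ is nondecreasing over the clean slots. Then $L\,d(Z,\pi Y)\le2\nu+u(Z)$.*

*Proof.* Two successive clean slots with the same index are either adjacent, and form an illegal loop, or are separated by a slot that is not clean. So the clean slots have at least $(L-\nu)-u(Z)-\nu$ distinct indices. These give a common subsequence of $Z$ and $\pi Y$. ∎

*Proof of Theorem 5.1.* There are five parts: (i) the two opening claims, (ii) a reduction of soundness to correct segmentation, (iii) narrow poolers, (iv) soundness of wide poolers, and (v) forgery with wide poolers. In the present regime, $\ln T=O(\ln(1/q))=o(R)$.

**(i)** With probability $1-o(1)$, $E$ holds and every block has at least two clean frames. The true boundaries and key then return $Y$. If $\pi$ has no fixed point, a union bound shows that some $\pi(X_t)$ equals some $Y_j$ with probability at most $TL/K+2L^2/(qK)=o(1)$. Otherwise $d(Z,Y)=1$.

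**(ii)** A solution has $\Pr[u(Z)>0]\to0$. We claim that if it also has $\mathbb E\,d(Z,\pi Y)\to0$, then its error tends to $0$.

Take a longest common subsequence of $Z$ and $\pi Y$, of length $L-g$. At most $2g$ bigrams of $\pi Y$ contain an unmatched position. At most $g$ others are matched to non-adjacent positions of $Z$. Hence $u(\pi Y)\le u(Z)+3g$, and $\mathbb E\,u(\pi Y)=o(L)$.

If $\pi$ moves $m$ labels, (P3) gives $\mathbb E\,u(\pi Y)\ge(1-o(1))(L-1)m/(13K)$. Thus $m=o(K)$ and $\mathbb E\,d(\pi Y,Y)\le(1+o(1))m/K\to0$. The claim follows from the triangle inequality.

**(iii)** Let $\epsilon\le1/2$. If $\limsup e\eta qR<1$, apply Theorem 5.3 with $(1+\delta)q$ in place of $q$. Every solution satisfies
$$\mathbb E\,d(Z,\pi Y)\le\mathbb EV+\Pr[u(Z)>0]\to0,$$
and (ii) gives soundness.

Now suppose $\liminf e\eta qR>1$. We use the following theorem of Newman (1992): *if $q\to0$ and $qn/\ln n\to\infty$, then $\ell(n,q)/(qn)\to e$ in probability.* Choose $\alpha>0$ so small that $n=\lfloor(1-\alpha)\eta T\rfloor$ eventually satisfies $eqn\ge(1+\alpha)L$. Then $qn/\ln n\to\infty$, because $L=\omega(\ln(1/q))$. Also $N\ge n$ with probability $1-o(1)$. Hence $\Pr[\ell(N,q)<L]\to0$. Since $LR\eta^{R-1}\to0$, Theorem 5.2 gives forgeability.

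**(iv)** Let $1/2<\epsilon\le1$ and $h=\lfloor\epsilon/(\epsilon-\frac12)\rfloor$. Put $\Delta=\lceil C\ln(1/q)\rceil$, so that $\Delta\le R$ eventually. For a large constant $C$, a Chernoff bound shows that with probability $1-o(1)$ every interval of $\Delta$ frames has more than $4h$ clean frames. We work on this event and on $E$.

Call slot $i$ *noisy* if its winning label belongs to a noisy frame, which is then unique and is denoted $t_i$. Otherwise the slot is clean and its winner is some $Y_{j_i}$.

*Clean slots are ordered.* Suppose $i<i'$ but $j_{i'}<j_i$. Let $A$ and $B$ be the sets of clean frames of blocks $j_{i'}$ and $j_i$, and write $w_i(\cdot)$ for total weight in slot $i$. The tent function is log-concave, so $a_{it}a_{i't'}\ge a_{it'}a_{i't}$ for $t<t'$ (total positivity; Karlin, 1968). Summing over $t\in A$ and $t'\in B$ gives
$$w_i(A)\,w_{i'}(B)\ge w_i(B)\,w_{i'}(A)>0.$$
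But $B$ wins slot $i$ and $A$ wins slot $i'$, so both contests must be ties. This contradicts the fixed tie-breaking order. Hence Lemma A.2 applies, and it remains to bound the number $\nu$ of noisy slots.

*Adjacent noisy slots are close.* The core $C_i=\{t\le T:|s_t-i|\le\frac12\}$ is nonempty, because the increments of $s$ are at most $1$. Frames in the core have weight at least $\epsilon-\frac12$ in slot $i$, and all others have less.

If slot $i$ is noisy, its winner is a single frame, of weight at most $\epsilon$. So $t_i\in C_i$, and $C_i$ contains at most $h$ clean frames of any block. If slot $i+1$ is also noisy, all frames between $t_i$ and $t_{i+1}$ lie in $C_i\cup C_{i+1}$. An interval of $\Delta$ such frames would meet at most two blocks and hold at most $4h$ clean frames. Therefore $|t_i-t_{i+1}|<\Delta$.

*Counting.* The interval $W_i=\{t\le T:|s_t-i|<2\}$ contains the supports of slots $i-1$, $i$ and $i+1$. Each frame lies in at most four such intervals, so $|W_i|>\Delta R$ for at most $4L/\Delta$ slots.

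For each frame $t$, let $\Lambda_t$ list the labels $Y_j$ with $|j-\lceil t/R\rceil|\le\Delta$ and the labels $X_{t'}$ with $0<|t'-t|\le\Delta$. Call $t$ *usable* if it is noisy and $\pi(a)\to\pi(X_t)\to\pi(a')$ for some $a,a'\in\Lambda_t$. The label of a noisy frame is uniform and independent of $\Lambda_t$. By (P1), the number $H$ of usable frames satisfies
$$\mathbb EH\le2Tq^2(4\Delta+1)^2=o(L).$$

Suppose slot $i$ is noisy, $1<i<L$, $|W_i|\le\Delta R$, and both bigrams at $i$ are legal. Neither neighbor is won by $t_i$ itself, since loops are illegal. So the winners of both neighbors lie in $\Lambda_{t_i}$, and $t_i$ is usable. A frame lies in at most two cores, so
$$\nu\le2+2u(Z)+4L/\Delta+2H.$$
For a solution, Lemma A.2 now gives $\mathbb E\,d(Z,\pi Y)\to0$, and (ii) gives soundness.

**(v)** Let $L$ be odd and $Rq^2/\ln(1/q)\to\infty$. For each even $j$, let $t_j$ be the first noisy frame in the middle third of block $j$ with
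$$\pi(Y_{j-1})\to\pi(X_{t_j})\to\pi(Y_{j+1}).$$
Given any $Y$, (P1) shows that all $t_j$ exist with probability at least $1-Le^{-\eta q^2R/8}=1-o(1)$. Given that they exist, the labels $\pi(X_{t_j})$ are independent and uniform over their allowed values.

Define $Z^*_j=\pi(Y_j)$ for odd $j$ and $Z^*_j=\pi(X_{t_j})$ for even $j$. By (P1), every two-step transition probability of $Y$ is $(1+O(\delta))/K$. So for every legal $z$,
$$\Pr[Z^*=z]\ge(1-o(1))K^{-(L+1)/2}(q^2K)^{-(L-1)/2}=(1-o(1))\,p(z),$$
by (1). Thus the law of $Z^*$ is within $o(1)$ of $p$.

It remains to realize $Z^*$ with a detector. By Hoeffding's inequality, with probability $1-o(1)$ every block has at least $0.9(1-\eta)R$ clean frames, while its first two thirds and its last two thirds each have at most $0.8(1-\eta)R$. On this event and $E$, the detector reads $Y_j$ as the most frequent label of block $j$, identifies the noisy frames, and computes the $t_j$.

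It sets $b_t=1$ at $t=1$, at $t=T+1$, and at each $t_j$ and $t_j+1$, and sets $b_t=0$ elsewhere. Each $t_j$ is then a segment by itself. Every other segment consists of an odd block and at most two thirds of each neighboring block, so the odd block wins it. Hence $Z=Z^*$ with probability $1-o(1)$. If the computation fails, the detector uses the block boundaries. ∎

## B Proof of Theorem 5.2

*Proof.* Fix a graph as in Lemma A.1. Suppose $E$ holds and no block has exactly one clean frame. Then Step 1 of Section 4.3 keeps exactly the noisy frames. This fails with probability at most $LR(1-\eta)\eta^{R-1}+o(1)$. So it suffices to analyze Steps 2 and 3 on $n\le T$ independent uniform labels, and then average over $n=N$.

Step 2 produces a forest $F$, which determines the tests made and their outcomes. Say that $k(F)$ tests succeed and $f(F)$ fail. If the same scan is run on the Barak–Erdős graph, it produces $F$ with probability
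$$P_0(F)=q^{k(F)}(1-q)^{f(F)},$$
and its largest depth is $\ell(n,q)$. Call $F$ *tame* if every vertex fails fewer than $M$ tests. Under $P_0$, the forest is tame with probability at least $1-n(1-q)^M\ge1-1/T$.

Fix a tame $F$ that reaches depth $L$. Let $v_1,\dots,v_L$ be its selected path, and call the other vertices *side* vertices. We need two facts.

*The only tests within the path are its $L-1$ edges.* The vertex $v_i$ tests only vertices of depth at least $i-1$. Among the earlier path vertices, only $v_{i-1}$ has such a depth.

*A side vertex $w$ is tested by at most $M$ path vertices.* All these tests fail, since parents of path vertices lie on the path. Let $v_i$ and $v_{i'}$ be the first and last path vertices to test $w$. Then $\mathrm{depth}(w)\ge i'-1$. So $w$ and its ancestors, all of which precede $v_i$, include vertices of depths $i,\dots,i'-1$. The scan of $v_i$ tested each of them and failed. Tameness gives $i'-i<M$.

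Now fix a legal $y$ with distinct syllables. We count labelings that produce $F$ and the output $y$. Give $v_i$ the label $y_i$. By the first fact, all tests within the path have the required outcome.

Label the side vertices in increasing order, never reusing a label. At a side vertex $w$, enforce the tests made by $w$ and the tests of $w$ made by path vertices. Every remaining test is enforced exactly once in this way. By tameness and the second fact, (P2) applies at $w$ with these choices:

- $A$ is the set of labels against which $w$ failed;
- $a$ is the label of the parent of $w$, if there is one;
- $B$ is the set of labels of path vertices that tested $w$;
- $U$ is the set of labels already used.

Multiplying the numbers of choices, dividing by $K^n$, and using (1),
$$\Pr[F,\ Z=y]\ge(1-\delta)^{T}K^{-L}q^{k(F)-(L-1)}(1-q)^{f(F)}=(1-o(1))\,P_0(F)\,p(y).$$
Summing over the tame forests that reach depth $L$ gives
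$$p_Z(y)\ge\big(\Pr[\ell(n,q)\ge L]-o(1)\big)\,p(y).$$
Sentences with distinct syllables have $p$-mass $1-o(1)$. Therefore
$$\mathrm{TV}(p_Z,p)=1-\sum_y\min\{p_Z(y),p(y)\}\le\Pr[\ell(n,q)<L]+o(1).$$

For the lower bound, let $\eta=1$ and apply Step 2 to all $T$ frames. Take a tame $F$ of depth less than $L$. The same count, with every vertex treated as a side vertex, gives $\Pr[F]\ge(1-\delta)^TP_0(F)$. Hence, with probability at least $\Pr[\ell(T,q)<L]-o(1)$, the sequence $\pi(X)$ has no legal subsequence of length $L$. On that event, Lemma 4.1 shows that every detector returns an illegal sentence, and illegal sentences have $p$-mass zero. ∎

## C Proof of Theorem 5.3

*Proof.* We bound the number of noisy frames selected by any detector in terms of a single partition function. Put
$$e^\gamma=c^{-1/3},\qquad \bar q=c^{-1/3}q,\qquad \xi=\bar q-q,\qquad \lambda=e^{1+\gamma}\bar q\eta R .$$
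Then $0<\xi<\bar q<1$ and $\lambda\le c^{1/3}<1$. Let $\omega(a,a')$ equal $1$ on legal bigrams and $\xi$ on illegal ones. For uniform $x$, the assumptions on $G$ give
$$\mathbb E\,\omega(a,x)\le\bar q,\qquad \mathbb E\,\omega(a,x)\,\omega(x,a')\le2q^2+2q\xi+\xi^2\le2\bar q^2.\tag{2}$$

*Candidate runs.* Add empty blocks numbered $0$ and $L+1$. A *candidate* is a triple $\rho=(j,j',J)$, where $0\le j\le j'\le L+1$ and $J$ is a nonempty set of frames in blocks $j,\dots,j'$. Let $m=|J|$, and let $x_1,\dots,x_m$ be the labels of these frames after applying $\pi$.

If $1\le j\le j'\le L$, let $\Omega(\rho)$ be the product of $\omega$ along the word $\pi(Y_j),x_1,\dots,x_m,\pi(Y_{j'})$. Otherwise let it be $\bar q^2$ times the product along $x_1,\dots,x_m$. Define
$$w(\rho)=\mathbf 1[\text{all frames of }J\text{ are noisy}]\;\Omega(\rho)\;e^{(1+\gamma)m-(j'-j-1)}.$$
Integrating $x_m,\dots,x_1$ in turn using (2) gives, in both cases,
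$$\mathbb E\,w(\rho)\le2\eta^m\bar q^{\,m+1}e^{(1+\gamma)m-(j'-j-1)}.$$
For given $j$, $g=j'-j$ and $m$, there are at most $((g+1)R)^m/m!$ sets $J$. Hence
$$\sum_\rho\mathbb E\,w(\rho)\le2\bar q(L+2)\sum_{g\ge0}e^{\lambda(g+1)-g+1}\le\frac{2e^2\bar q\,(L+2)}{1-e^{\lambda-1}}.\tag{3}$$

Let $S$ be the sum of $\prod_\rho w(\rho)$ over all families of candidates whose frame sets are pairwise disjoint. The empty family contributes $1$, so $S\ge1$. Within a family the factors are independent, so $\mathbb ES\le\exp\sum_\rho\mathbb E\,w(\rho)$. By Jensen's inequality, $\mathbb E\ln S$ is at most the right side of (3).

*An arbitrary selection.* By Lemma 4.1, an admissible $b$ selects a subsequence of $L$ frames. Let $\nu$ of them be noisy, and write $u=u(Z)$. Add virtual clean frames in blocks $0$ and $L+1$.

There are $L-\nu+1$ gaps between successive selected clean frames. Their block differences $g$ sum to $L+1$, so $\sum(g-1)=\nu$. A gap containing no noisy frame has $g\ge1$ unless it produces an illegal loop. The remaining gaps therefore satisfy $\sum(g-1)\le\nu+u$.

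These remaining gaps form a family of candidates with disjoint frame sets of total size $\nu$. At most two of them touch a virtual block, and their products involve distinct bigrams of $Z$. Consequently
$$S\ge\bar q^{\,4}\,\xi^{u}\,e^{(1+\gamma)\nu-(\nu+u)},$$
that is,
$$\gamma\nu\le\ln S+4\ln(1/\bar q)+u\ln(e/\xi).$$
Set $V=2\big(\ln S+4\ln(1/\bar q)\big)/(\gamma L)$, which does not depend on $b$. Since $q\le1/2$, we have $\ln(e/\xi)=O_c(\ln(1/q))$. Lemma A.2 now gives the bound on $d(Z,\pi Y)$, and (3) gives the bound on $\mathbb EV$. ∎

## D Proof of Lemma A.1

*Proof.* Each count in (P1) and (P2) is specified by at most $2M+1$ labels. Leave out those labels and ignore $U$ for the moment. The count is then binomial, with at least $K-2M-1$ trials and success probability $\theta\ge q^2T^{-4}/4$. By Chernoff's bound, its relative deviation from its mean exceeds $\delta/2$ with probability at most
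$$2\exp(-\delta^2\theta K/24)\le2\exp(-Kq^2T^{-8}/96).$$
There are $\exp(O(M\ln K))$ counts, and $M\le1+2q^{-1}\ln T$. Since $K\ge(T/q)^9$, the union bound tends to $0$. Accounting for the omitted labels and for any set $U$ changes each count and its mean by at most $T+2M+1=o(\delta\theta K)$. This proves (P1) and (P2).

For (P3) we use the standard argument for the asymmetry of random graphs (Erdős and Rényi, 1963). Let $\pi$ move $m\ge2$ labels. It acts without fixed points on the $m(K-1)$ bigrams of distinct labels whose first label is moved. A cycle of length $r\ge2$ of this action contains at least $r/3$ disjoint pairs $(\beta,\pi\beta)$.

Independently for each such pair, $\beta$ is legal and $\pi\beta$ is illegal with probability $q(1-q)\ge q/2$. So fewer than $m(K-1)q/12$ pairs have this property with probability at most $e^{-m(K-1)q/48}$. At most $K^m$ permutations move $m$ labels, and
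$$\sum_{m\ge2}K^me^{-m(K-1)q/48}=o(1).$$
Finally, $(K-1)/12\ge K/13$ for $K\ge13$. ∎
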